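# Optimal Use of Hints and Advisors in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic linear bandits on the unit ball in which the learner receives untrusted hints of the optimal action. Cutkosky, Dann, Das and Zhang (2022) obtained regret $\tilde O(\sqrt T)$ against one hint together with worst-case regret $\tilde O(d\sqrt T)$, provided that the unknown parameter is large enough. We remove this assumption and all logarithmic factors in $T$, and we determine the Pareto frontier up to absolute constants, both in expectation and with high probability. Our algorithm also allows the hint to be replaced by an arbitrary learning algorithm. For $m\ge2$ hints, this improves the rate $\tilde O(m^{2/3}\sqrt T)$ to $O(\sqrt{T\min\{m,\,d\log(e+m/d),\,d^2\}})$, which we prove optimal. Finally, we construct an action set on which a minimax-optimal learner cannot profit from a hint.

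## 1 Introduction

A learner facing a new bandit problem often has a guess at a good action, taken from an earlier task or a deployed baseline. The learner would like to earn almost as much as the guess does, while keeping the minimax guarantee in case the guess is wrong.

In multi-armed bandits these goals conflict (Lattimore, 2015). Cutkosky et al. (2022) found that they are compatible for linear bandits on the $d$-dimensional unit ball. Their main theorem gives worst-case regret $O(d\sqrt T\log(T/\delta))$ with probability $1-\delta$. If the parameter satisfies $\|\theta\|\ge\max(d,3734)/\sqrt T$, it also gives regret $O(\sqrt T\log(T/\delta))$ against the hint.

They left three matters open: small parameters, large numbers of hints, and action sets of other shapes. To our knowledge their bounds have remained the best available. We address all three.

### 1.1 Our Contributions

Our main result (Theorem 9) is a reduction. It takes any bandit algorithm, which we call an *advisor*, and returns an algorithm with worst-case regret $O(d\sqrt T)$. The new algorithm matches the advisor's average performance over $T/2$ rounds, up to a total loss of $\sqrt T$. A hint is an advisor that always plays the same action.

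The table lists pairs (hint-based regret, worst-case regret) up to absolute constants. Throughout,
$$\kappa=\min\{m,\ d\log(e+m/d),\ d^2\}.$$

| Setting | Cutkosky et al. (2022) | This paper, all $\lVert\theta\rVert\le1$ |
|---|---|---|
| One hint, probability $1-\delta$ | $(\sqrt T\log\frac T\delta,\ d\sqrt T\log\frac T\delta)$ if $\lVert\theta\rVert\gtrsim d/\sqrt T$ | $(\sqrt T,\ d\sqrt T\log\frac e\delta)$ |
| One hint, budget $G\le\sqrt T$ | $(G\log T,\ \frac{dT}G\log T)$ if $\lVert\theta\rVert\ge d/G$ | $(G,\ \frac{dT}G)$ in expectation |
| $m$ hints | $(\tilde O(m^{2/3}\sqrt T),\ \tilde O(d\sqrt T))$ if $m\le d$ and $\lVert\theta\rVert=\Theta(1)$ | $(\sqrt{\kappa T},\ d\sqrt T)$ in expectation, all $m$ |

In summary:

- For one hint, the optimal product of the two regrets is $\Theta(dT)$ in expectation and $\Theta(dT\log(1/\delta))$ at confidence $1-\delta$ (Theorems 1, 9 and 10).
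- For $m\ge2$ hints, the minimax regret against the best hint is $\Theta(\min\{T,\sqrt{\kappa T}\})$. It is attainable together with worst-case regret $O(d\sqrt T)$ (Theorems 2 and 12).
- On some action sets the product is $\Omega(d^2T)$, so the geometry of the ball is essential (Theorem 3).

### 1.2 Related Work

#### 1.2.1 Hints and Model Selection

We keep the plan of Cutkosky et al. (2022), which is to test the hint and switch if it is bad. We also use three of their ideas: measuring a hint's regret through the part of $\theta$ orthogonal to it, repeating one random direction many times, and taking medians of parallel copies. The new parts are a sequential test whose cost is proportional to its rejection probability, and a rule for when to test a moving advisor.

General model selection (Agarwal et al., 2017) also combines arbitrary algorithms. As Cutkosky et al. observe, it gives worst-case regret $d^2\sqrt T$ at hint-based regret $\sqrt T$.

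#### 1.2.2 Regret Without Logarithms

Without hints, expected regret $O(d\sqrt T)$ is known on ellipsoids (Zhang et al., 2025) and on all fixed compact sets (Wang, 2026). Our fallback algorithm is a variant of that of Zhang et al., and we claim no novelty for it. Upper bounds with a factor $\log(m/d)$ in place of $\log m$ are known in related problems with bounded losses (Kale, 2014; Ito, 2024).

#### 1.2.3 Norm and Value Estimation

Maiti et al. (2026) estimate $\|\theta\|$ to accuracy $\epsilon$ from $O(d\log(1/\delta)/\epsilon^2)$ samples. For best-arm identification they split the arms into $d$ groups, a device we use in Section 6. Meisami (2026) shows that estimating the optimal value on the cube takes $\Theta(d^2/(\epsilon^2\log d))$ samples. This is the closest precursor of Theorem 3. Both works count samples rather than regret.

## 2 Problem Setting and Notation

In round $t=1,\dots,T$, with $T\ge2$ known, the learner plays $a_t\in\mathcal A=\{a\in\mathbb R^d:\|a\|\le1\}$ and observes $y_t=\langle\theta,a_t\rangle+\xi_t$. The noise is i.i.d., centered and $1$-sub-Gaussian. For a single hint, the proofs do not need the noise to be identically distributed.

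We write $\rho=\|\theta\|$ and assume $\rho\le1$. Any other constant bound reduces to this one by rescaling. In upper bounds we take $\rho>0$, since otherwise all regret is zero. Let
$$r(a)=\rho-\langle\theta,a\rangle\in[0,2\rho],\qquad \mathrm{Reg}(T)=\sum_{t=1}^T r(a_t).$$

**Hints:** The hint-based regret for $h\in\mathcal A$ is $\mathrm{Reg}_h(T)=\mathrm{Reg}(T)-T\,r(h)$. Given $m$ hints, $h^\star$ denotes one that minimizes $r$.

**Advisors:** An advisor is any bandit algorithm on $\mathcal A$. Put $n=\lfloor T/2\rfloor$. Let $b_1,\dots,b_n$ be the advisor's actions when it runs alone, and let $Q_t=\sum_{i\le t}r(b_i)$. For the advisor that always plays $h$, we have $\frac TnQ_n=T\,r(h)$.

**Additional notation:** $C$ and $c$ are positive absolute constants that may change between occurrences. $P_v^\perp$ is the projection onto the orthogonal complement of $v$, and $x_\pm=\max(\pm x,0)$. When an accuracy $\epsilon$ is fixed, $\bar\rho=\max(\rho,\epsilon)$. Our algorithms may schedule more than $T$ rounds and are then cut off at round $T$. Since $r\ge0$, this only lowers their regret.

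## 3 Regret Lower Bounds

In this section the noise is standard Gaussian, and suprema range over $\|\theta\|\le1$. The proofs are in Appendix A. The first bound adds the dependence on confidence to the Pareto lower bound of Cutkosky et al.

**Theorem 1.** *Let $d\ge2$, $\|h\|=1$, $\ell>0$ and $0<G\le\min\{T/100,\sqrt{dT\ell}/10\}$. Suppose that an algorithm has $\mathrm{Reg}_h(T)\le G$ with probability at least $1/2$ when $\theta=h/2$. Then for some $\|\theta\|\le1$,*
$$\mathbb P\Big(\mathrm{Reg}(T)\ge\tfrac1{10}\min\{T,\,dT\ell/G\}\Big)\ge\tfrac14e^{-2\ell}.$$

With constant $\ell$, Markov's inequality recovers their bound $\Omega(\min\{T,dT/G\})$ in expectation, for $G\le\sqrt T$ and large $T$.

**Theorem 2.** *For all $m\ge2$, $d$ and $T$, there are $m$ hints for which every algorithm satisfies*
$$\sup_\theta\mathbb E\,\mathrm{Reg}_{h^\star}(T)\ge c\min\{T,\sqrt{\kappa T}\}.$$

**Theorem 3.** *For every large enough $d$, there are a finite subset $\mathcal A'$ of the unit ball of $\mathbb R^{d+1}$ and a hint $h\in\mathcal A'$ with the following property. Let $T\ge d^2$, take any algorithm on $\mathcal A'$, and measure regret against the best action of $\mathcal A'$. If $G=\sup_\theta\mathbb E\,\mathrm{Reg}_h(T)$, then*
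$$\sup_\theta\mathbb E\,\mathrm{Reg}(T)\ge c\min\{T,\ d^2T/G\}.$$

On this set, once $T/d^2$ is large, worst-case regret $O(d\sqrt T)$ forces hint-based regret $\Omega(d\sqrt T)$. An algorithm that ignores the hint already does that well.

Theorems 2 and 3 both follow from Lemma 13. It says that no adaptive learner can tell a random element of a suitable fixed codebook from a uniformly random sign vector. The lemma is a version of Wyner's (1975) soft covering that holds for all learners at once, including those that know the codebook.

## 4 New Algorithm for Stochastic Linear Bandits with an Advisor

We first build a test for a single action and then apply it to the advisor's running average. The proofs are in Appendix B.

### 4.1 Testing the Regret of an Action

Fix $\epsilon\in(0,1]$. The *levels* are the numbers $s=2^j\epsilon<2$ with integer $j\ge0$. Put $k_s=\lceil d/(\epsilon s)\rceil$, so that $k_s\le3d/(\epsilon s)$. We use two subroutines.

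- **Measure**$(P,s)$, for an orthogonal projection $P$: draw $u$ uniformly from $\mathcal A$ and play $Pu$ for $k_s$ rounds. Return $\sqrt d$ times the absolute value of the average reward.
- **Scale**$(\epsilon)$: go through the levels in decreasing order and return the first $s$ with Measure$(I,s)\ge s$. Return $\epsilon$ if there is none.

**Lemma 4.** *The output $\hat\rho$ of Scale$(\epsilon)$ satisfies $\mathbb E[\hat\rho/\bar\rho+\bar\rho/\hat\rho]\le C$. The procedure lasts at most $Cd/(\epsilon\bar\rho)$ rounds in expectation, so its expected regret is at most $Cd/\epsilon$.*

Scale estimates $\max(\rho,\epsilon)$ rather than $\rho$. This is why no lower bound on $\rho$ will be needed.

An action can be bad because it is too short, misaligned with $\theta$, or pointing backwards. The next procedure checks each cause. Here $A\ge1$ is a large absolute constant.

> **Algorithm 1: Probe$(h,\epsilon)$**
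>
> 1. Set $s\leftarrow$ Scale$(\epsilon)$ and $w=\sqrt{A\epsilon s}$. Write $h=\|h\|v$ with $\|v\|=1$.
> 2. Set $Z\leftarrow$ Measure$(P_v^\perp,s)$. Then play $v$ for $k_s$ rounds and let $Y$ be the average reward.
> 3. Raise an alarm if $(1-\|h\|)s>A\epsilon$, or $Z>w$, or $Y<-w$.

**Lemma 5.** *Probe$(h,\epsilon)$ lasts at most $Cd/(\epsilon\bar\rho)$ rounds in expectation. If $r(h)\le\epsilon$, it raises an alarm with probability at most $1/8$. For every $h\in\mathcal A$, it stays silent with probability at most $C\sqrt{\epsilon/r(h)}$.*

Rejecting a good hint costs about $d\sqrt T$, so a constant error probability is too large. A fixed number of repetitions would add a logarithm. We use a random walk instead.

> **Algorithm 2: Audit$(h,\epsilon)$**, for $\epsilon\ge1/\sqrt T$
>
> If $\epsilon>1$, accept at once. Otherwise set $S=2$ and repeat:
>
> 1. With probability $1/(\epsilon\sqrt T)$, reject and stop.
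> 2. Run Probe$(h,\epsilon)$. Increase $S$ by one after an alarm, and decrease it by one otherwise.
> 3. If $S=0$, accept and stop.

**Lemma 6.** *There is an absolute constant $C_a\ge2$ such that Audit$(h,\epsilon)$ has the following properties.*

1. *Its expected regret is at most $Cd\sqrt T\cdot\mathbb P(\text{reject})$.*
2. *If $r(h)\le\epsilon$, then $\mathbb P(\text{reject})\le4/(\epsilon\sqrt T)$.*
3. *$r(h)\cdot\mathbb P(\text{accept})\le C_a\epsilon$.*

By the first property, the entire cost of testing can be charged to rejection. A rejection is either very unlikely, or it is paid for by leaving a bad hint.

### 4.2 Guarding the Advisor

After a rejection we use an algorithm that ignores the advisor.

**Lemma 7.** *There is an algorithm Fallback with expected regret at most $Cd\sqrt T$ over $T$ rounds. For each $\delta\in(0,1)$, a version of it has regret at most $C\sqrt{dT(d+\log(e/\delta))}$ with probability at least $1-\delta$.*

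An advisor may play well for a long time and then turn bad, and we cannot afford frequent audits. The curvature of the ball lets us notice such a change from the actions alone. Define
$$x_t=b_1+\dots+b_t,\qquad W_t=t-\|x_t\|,\qquad W_0=0.$$

**Lemma 8.** *We have $0\le W_t-W_{t-1}\le2$ and $\rho W_t\le Q_t$. If $t\le t'\le2t$, then $Q_{t'}\le4Q_t+12\rho W_{t'}$.*

> **Algorithm 3: Guard**, with an advisor and a regret target $R$
>
> Put $\epsilon=R/T$. If $\epsilon>1$, omit step 1 and all audits.
>
> 1. Set $\hat\rho\leftarrow$ Scale$(\epsilon)$.
> 2. For $t=1,\dots,n$:
>    - Play the advisor's next action $b_t$ and pass it the reward.
>    - Call $t$ a *drift point* if $\lfloor\hat\rho W_t/R\rfloor>\lfloor\hat\rho W_{t-1}/R\rfloor$.
>    - If $t$ is a drift point, a power of two, or equal to $n$, run Audit$(x_t/t,\,R/t)$. If it rejects, run Fallback for $T$ rounds and stop.
> 3. Play $x_n/n$ for $T-n$ rounds.

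The advisor is paused during audits and sees only its own rounds.

**Theorem 9 (Main Regret Bound).** *There are absolute constants $M$ and $C$ such that the following holds. Let $0<G\le\sqrt T$ and $R=MdT/G$. For every advisor and every $\|\theta\|\le1$, Guard satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le\min\Big\{\frac Tn\,\mathbb E\,Q_n+G,\ \ \frac{CdT}G\Big\}.$$
*In particular, for every hint $h\in\mathcal A$ one can guarantee both $\mathbb E\,\mathrm{Reg}_h(T)\le G$ and $\mathbb E\,\mathrm{Reg}(T)\le CdT/G$. For $G=\sqrt T$, these bounds are $\sqrt T$ and $Cd\sqrt T$.*

**Remark:** Other forms of prior knowledge fit the same statement. For example, let the advisor be Fallback with horizon $n$, restricted to a $k$-dimensional subspace. Then the regret is $O(k\sqrt T)$ against every action in that subspace, and $O(d\sqrt T)$ overall.

## 5 The Pareto Frontier at High Confidence

For a high-probability guarantee, we replace Scale and Audit by medians of parallel copies of Scale and Probe.

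**Theorem 10 (Pareto Frontier).** *Let $\delta\in(0,1)$, $\ell=\log(e/\delta)$ and $0<G\le\sqrt{T\ell\min(d,\ell)}$. There is a version of Guard such that, for every advisor and every $\|\theta\|\le1$, with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\le\min\Big\{\frac TnQ_n+G,\ \ \frac{CdT\ell}G\Big\}.$$
*If Guard stops the advisor early, $Q_n$ refers to the continuation of the advisor's run to $n$ rounds.*

For a single hint, $G=\sqrt T$ gives the pair $(\sqrt T,\ Cd\sqrt T\ell)$. If $\ell\le d$, then $G=\ell\sqrt T$ gives $(\ell\sqrt T,\ Cd\sqrt T)$. Each choice improves both bounds in the main theorem of Cutkosky et al.

The factor $\ell$ is necessary. For $\delta\le1/100$, apply Theorem 1 with $\frac12\log\frac1{8\delta}$ in place of $\ell$. For $G$ in the range of that theorem, the worst-case bound must be at least $c\min\{T,\,dT\log(1/\delta)/G\}$.

## 6 Multiple Hints

With Theorem 9 available, the hints need not be tested one at a time. We let the advisor be a multi-armed bandit algorithm on the hints, and only its average action is audited. This gives $O(\sqrt{mT})$ in expectation. A high-probability bandit algorithm in Theorem 10 likewise gives $\tilde O(\sqrt{mT})$ with high probability.

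When $m>d$, we first split the hints into $d$ groups and merge each group into one action. The merging step adapts the star aggregation of Audibert (2007) to the sphere.

**Lemma 11.** *Let $\mathcal G$ be a finite set of unit vectors. Put $\mu=\max_{h\in\mathcal G}\langle\theta,h\rangle$, and suppose that $|\langle\theta,h\rangle|\le\mu$ on $\mathcal G$. For an estimate $\hat\theta$, let*
$$\beta=\max_{h\ne h'\in\mathcal G\cup\{0\}}\frac{|\langle\hat\theta-\theta,h-h'\rangle|}{\|h-h'\|}.$$
*From $\mathcal G$ and $\hat\theta$ alone, one can compute $b\in\mathcal A$ with $\mu-\langle\theta,b\rangle\le\min\{\tfrac52\mu,\ 54\beta^2/\mu\}$. The right side is read as $0$ if $\mu=0$.*

**Theorem 12.** *For any $m$ hints in $\mathcal A$, there is an algorithm such that, for all $\|\theta\|\le1$,*
$$\mathbb E\,\mathrm{Reg}_{h^\star}(T)\le C\sqrt{\kappa T}\qquad\text{and}\qquad\mathbb E\,\mathrm{Reg}(T)\le Cd\sqrt T.$$

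Theorem 2 applies even to algorithms with no worst-case guarantee. So for $m\ge2$ there is no trade-off in the minimax sense: both optimal rates hold together.

## 7 Conclusion

On the unit ball, any advisor can be given a minimax-optimal worst-case guarantee at a dimension-free price. This yields the optimal rates for one hint and for any number of hints, with no lower bound on $\|\theta\|$. Theorem 3 shows that no such result holds for all action sets. It remains open to describe the frontier for a given action set in geometric terms. Our algorithms use the horizon, and we have not optimized constants.

## Appendix A: Proofs of Regret Lower Bounds

Let $\mathbb P_\theta$ be the law of the transcript, including the algorithm's internal randomness. We use the standard identity
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})=\tfrac12\mathbb E_\theta\sum_t\langle\theta-\theta',a_t\rangle^2.$$

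**Proof of Theorem 1.** Take $h=e_1$ and $\Delta^2=\min\{1,d\ell/G\}$. The assumptions on $G$ give $G\le T\Delta^2/100$. Let $\theta_0=e_1/2$ and $\theta_i=(e_1+\Delta e_i)/2$ for $2\le i\le d$. The event $E=\{\sum_t(1-a_{t1})\le2G\}$ has $\mathbb P_{\theta_0}(E)\ge1/2$.

Modify the algorithm as follows. When it first proposes an action that would violate $E$, it records the violation and plays $e_1$ from then on. This preserves the probability of $E$ under every parameter. The actions actually played now satisfy
$$\sum_t\sum_{i\ge2}a_{ti}^2\le2\sum_t(1-a_{t1})\le4G.$$
Hence some $i$ has $\mathrm{KL}(\mathbb P_{\theta_0}\|\mathbb P_{\theta_i})\le\Delta^2G/(2(d-1))\le\ell$. By data processing, $\frac12\log(1/\mathbb P_{\theta_i}(E))-\log2\le\ell$. Thus $\mathbb P_{\theta_i}(E)\ge e^{-2\ell}/4$.

On $E$, Cauchy–Schwarz bounds the regret under $\theta_i$ from below by
$$\tfrac12\big[T(\sqrt{1+\Delta^2}-1)-\Delta\sqrt{4GT}\big]\ge\tfrac12\big[0.4\,T\Delta^2-0.2\,T\Delta^2\big]=T\Delta^2/10.\qquad∎$$

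**Lemma 13.** *Let $\nu$ be uniform on $\{\pm d^{-1/2}\}^d$ and let $\lambda\ge1$. Consider any algorithm that plays $N$ rounds on $\mathcal A$, and any $\epsilon>0$ with $\epsilon^2N\le\lambda d$. Draw $X\sim\nu$, set $\theta=\epsilon X$, and let $\bar{\mathbb P}$ be the law of the transcript.*

*(a) Every $a\in\mathcal A$ computed from the transcript satisfies $\mathbb E\langle a,X\rangle^2\le4\lambda/d$.*

*(b) There is an absolute constant $C_*\ge1$ with the following property. If $m\ge de^{C_*\lambda}$, there are unit vectors $h_1,\dots,h_m$, depending only on $d,m,\lambda$, such that $\hat{\mathbb P}=\frac1m\sum_i\mathbb P_{\epsilon h_i}$ satisfies $\mathrm{TV}(\bar{\mathbb P},\hat{\mathbb P})\le1/10$.*

**Proof.** (a) Let $\omega$ be the transcript. The coordinates of $X$ are independent, so
$$I(X;\omega)\le\sum_jI(X_j;\omega\mid X_{-j})\le\sum_j\mathbb E\,\mathrm{KL}\big(\mathbb P_{\epsilon X}\,\|\,\mathbb P_{\epsilon(X-X_je_j)}\big)\le\frac{\epsilon^2N}{2d}\le\frac\lambda2.$$
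For fixed $a\in\mathcal A$, the variable $\langle a,X\rangle$ is sub-Gaussian with variance proxy $1/d$. Hence $\mathbb E\,e^{d\langle a,X\rangle^2/4}\le\sqrt2$. For $a=a(\omega)$, the Donsker–Varadhan inequality then gives $\frac d4\mathbb E\langle a,X\rangle^2\le\frac\lambda2+\log\sqrt2\le\lambda$.

(b) *The posterior density.* Let $w(x)=d\mathbb P_{\epsilon x}/d\bar{\mathbb P}$. Then
$$\log w(x)=\langle g,x\rangle-\tfrac12x^\top Vx-\psi,\qquad g=\epsilon\sum_ty_ta_t,\quad V=\epsilon^2\sum_ta_ta_t^\top,$$
where $\psi$ is determined by $\nu(w)=1$. We have $\operatorname{tr}V\le\lambda d$. Jensen's inequality and sub-Gaussianity give $-\lambda/2\le\psi\le\|g\|^2/(2d)$. Splitting $y_t$ into noise and mean, and using (a),
$$\mathbb E\|g\|\le\epsilon\sqrt N+2\epsilon^2N\sqrt{\lambda/d}\le3\lambda^{3/2}\sqrt d.$$
Let $\mathcal F$ be the class of all functions $\langle g,x\rangle-\frac12x^\top Vx-\psi$ with
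$$\|g\|\le90\lambda^{3/2}\sqrt d,\qquad V\succeq0,\quad\operatorname{tr}V\le\lambda d,\qquad|\psi|\le4050\lambda^3.$$
By Markov's inequality, $\bar{\mathbb P}(\log w\notin\mathcal F)\le1/30$. The class $\mathcal F$ depends only on $d$ and $\lambda$.

*Choosing the codebook.* Draw the $h_i$ independently from $\nu$, and let $\hat\nu$ be their empirical measure. The function $\phi(z)=\min(e^z,e^{30\lambda})$ is $e^{30\lambda}$-Lipschitz. Put $\Gamma=\sup_{f\in\mathcal F}(\nu-\hat\nu)(\phi\circ f)$. With independent signs $\eta_i$, Facts 2 and 3 of Appendix C give
$$\mathbb E\,\Gamma\le2e^{30\lambda}\Big[\frac{90\lambda^{3/2}\sqrt d}{\sqrt m}+\frac{\lambda d}2\,\mathbb E\Big\|\frac1m\sum_i\eta_ih_ih_i^\top\Big\|_{\rm op}+\frac{4050\lambda^3}{\sqrt m}\Big]\le C\lambda^3e^{30\lambda}\sqrt{d/m}.$$
For large $C_*$ this is at most $1/30$. Fix a codebook with $\Gamma\le1/30$.

*Total variation.* We have $\mathrm{TV}(\bar{\mathbb P},\hat{\mathbb P})=\bar{\mathbb E}(1-\hat\nu(w))_+$. When $\log w\in\mathcal F$,
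$$1-\hat\nu(w)\le\Gamma+\nu\big(w\,\mathbf 1\{w>e^{30\lambda}\}\big).$$
The last term has expectation $\mathbb P(\log w(X)>30\lambda)$ under $\bar{\mathbb P}$. Since $z\log z\ge-1/e$, we have $\mathbb E(\log w(X))_+\le I(X;\omega)+1/e\le\lambda$. That probability is therefore at most $1/30$. The three errors sum to at most $1/10$. ∎

**Proof of Theorem 2.** Let $\bar a$, $\bar y$ and $\bar\xi$ denote averages over the $T$ rounds. In both constructions below, $\theta$ is $\epsilon$ times a unit hint. That hint is optimal and has reward $\epsilon$.

*Coordinate hints.* Let $k=\min\{\lfloor m/2\rfloor,d\}$ and $\epsilon=\frac12\min\{1,\sqrt{k/T}\}$. Take the hints $\pm e_1,\dots,\pm e_k$, with repetitions if needed. For each of these vectors $x$, Pinsker's inequality gives
$$\mathbb E_{\epsilon x}\langle x,\bar a\rangle\le\mathbb E_0\langle x,\bar a\rangle+\epsilon\Big(\mathbb E_0\sum_t\langle x,a_t\rangle^2\Big)^{1/2}.$$
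The right side averages over the $2k$ vectors to at most $\epsilon\sqrt{T/k}\le1/2$. So some instance has regret at least $\epsilon T/2\ge c\sqrt{T\min\{T,m,d\}}$.

*Codebook hints.* Put $\lambda=\min\{\log(m/d)/C_*,\ d/1000,\ T/d\}$. If $\lambda<1$, then $m\le Cd$, or $d<1000$, or $T<d$. In each case $\min\{T,\kappa\}\le C\min\{T,m,d\}$, and the first construction suffices.

Otherwise take the hints from Lemma 13 and $\epsilon=\sqrt{\lambda d/T}\le1$. By part (a),
$$\bar{\mathbb E}\,\bar y^2\le\epsilon^2\Big(\frac{8\lambda}d+\frac2{\lambda d}\Big)\le\frac{\epsilon^2}{100}.$$
Thus $\bar{\mathbb P}(\bar y\ge\epsilon/2)\le0.04$, and part (b) gives $\hat{\mathbb P}(\bar y\ge\epsilon/2)\le0.14$. Also $\hat{\mathbb P}(|\bar\xi|>\epsilon/4)\le16/(\lambda d)\le0.02$. With probability at least $0.84$ we therefore have $\langle\theta,\bar a\rangle\le3\epsilon/4$. The average regret is at least $\epsilon T/5=\sqrt{\lambda dT}/5\ge c\min\{T,\sqrt{\kappa T}\}$. ∎

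**Proof of Theorem 3.** Put $\lambda=d/(128C_*)$ and $m=\lfloor e^{d/64}\rfloor$. For large $d$, Lemma 13 supplies a codebook. Define
$$\mathcal A'=\{0\}\cup\{(h_i,1)/2:i\le m\},\qquad h=0,\qquad\theta_x=\epsilon(2x,-1),$$
with $\epsilon=\min\{1/3,\ \lambda d/(80G)\}$. For unit $x$ we have $\|\theta_x\|\le1$, and action $i$ has mean $\epsilon(\langle h_i,x\rangle-\frac12)$.

Worst-case regret is at least $G$, so the claim is immediate if $G^2>\lambda dT/12800$. Assume otherwise. Together with $T\ge d^2$, this implies that $N=\lfloor\lambda d/\epsilon^2\rfloor$ is at most $T/2$. Also $\epsilon N\ge\lambda d/(2\epsilon)\ge40G$.

Let $E$ be the event that at least $N$ nonzero actions are played. A play of action $i$ can be simulated by playing $h_i$ on $\mathcal A$ under parameter $\epsilon x$ and subtracting $\epsilon/2$. A play of $0$ can be simulated with internal randomness. So $E$ is decided by an $N$-round algorithm on $\mathcal A$, and Lemma 13(b) applies to it.

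Call $x$ *typical* if $\max_i\langle h_i,x\rangle\le1/4$. By Hoeffding's inequality, $x\sim\nu$ is atypical with probability at most $me^{-d/32}\le1/10$. For typical $x$, each nonzero action loses at least $\epsilon/4$ against the hint. Hence $G\ge\epsilon N\,\mathbb P_{\theta_x}(E)/4$, and $\mathbb P_{\theta_x}(E)\le1/10$.

It follows that $\bar{\mathbb P}(E)\le0.2$ and $\hat{\mathbb P}(E)\le0.3$. When $x=h_i$, the hint has gap $\epsilon/2$, and outside $E$ it is played at least $T/2$ times. Some $i$ therefore has expected regret at least $0.7\,\epsilon T/4\ge c\min\{T,d^2T/G\}$. ∎

**Remark:** The same codebook answers a question of Meisami (2026), who asked whether value estimation can be harder on some set than on the cube. On the spanning set $\{h_i\}_{i\le m}\cup\{e_j/4\}_{j\le d}$, the optimal value under $\theta=\epsilon x$ is at most $\epsilon/4$ for typical $x$, and equals $\epsilon$ for $x=h_i$. An estimate within $\epsilon/4$ with probability $3/4$ would separate $\bar{\mathbb P}$ from $\hat{\mathbb P}$ by $0.4$. It therefore needs $\Omega(d^2/\epsilon^2)$ samples.

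## Appendix B: Proofs of Regret Upper Bounds

### B.1 Testing an Action

The output of Measure$(P,s)$ is $Z=|\sqrt d\langle P\theta,u\rangle+\zeta|$. Here $\zeta$ is independent of $u$, centered, and sub-Gaussian with variance proxy $d/k_s\le\epsilon s$.

For a unit vector $v$, the variable $\langle v,u\rangle$ has second moment $1/(d+2)$. Its density is at most
$$\frac{\Gamma(d/2+1)}{\sqrt\pi\,\Gamma((d+1)/2)}\le\sqrt{\frac{d+1}{2\pi}}\le\sqrt d.$$
Consequently,
$$\mathbb EZ^2\le\|P\theta\|^2+\epsilon s,\qquad\mathbb P(Z\le x)\le\frac{2x}{\|P\theta\|},\qquad\mathbb P(Z\ge s)\le\frac{4\|P\theta\|^2}{s^2}+2e^{-s/(8\epsilon)}.\tag{1}$$

**Proof of Lemma 4.** Since $e^{-s/(8\epsilon)}\le C\epsilon^2/s^2$, the bounds (1) verify the hypotheses of Lemma 14 with $z=\rho$ and $K=3d/\epsilon$. Each round costs at most $2\rho$. ∎

**Proof of Lemma 5.** The length is at most $Cd/(\epsilon s)$, so Lemma 4 gives the first claim.

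Let $\mu=\langle\theta,v\rangle$ and $D^2=\|P_v^\perp\theta\|^2+\mu_-^2=\rho^2-\mu_+^2$. From $r(h)=\rho-\|h\|\mu$ we get
$$\max\Big\{(1-\|h\|)\rho,\ \frac{D^2}{2\rho}\Big\}\le r(h)\le(1-\|h\|)\rho+\frac{2D^2}\rho.\tag{2}$$
The lower bound uses $\mu\le\rho$ and $r(h)\ge\rho-\mu_+=D^2/(\rho+\mu_+)$. For the upper bound with $\mu\ge0$, write $r(h)=(1-\|h\|)\mu+(\rho-\mu)$. For $\mu<0$, use $D=\rho$ and $r(h)\le2\rho$.

*Good actions.* Suppose that $r(h)\le\epsilon$. By (2), $(1-\|h\|)\bar\rho\le\epsilon$. The first alarm therefore requires $s>A\bar\rho$, which has probability at most $C/A$. By (1) and (2),
$$\mathbb E[Z^2+Y_-^2\mid s]\le D^2+2\epsilon s\le2\epsilon(\rho+s).$$
So the other two alarms together have probability at most $\frac2A\mathbb E[\rho/s+1]\le C/A$. Choose $A$ so that the total is at most $1/8$.

*Bad actions.* Write $r=r(h)$. The last claim is trivial for $r<2\epsilon$, so assume $r\ge2\epsilon$. Then $\bar\rho=\rho$. By (2), one of three cases holds.

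- If $(1-\|h\|)\rho\ge r/5$, silence requires $\rho/s\ge r/(5A\epsilon)$. This has probability at most $C\epsilon/r$.
- If $\|P_v^\perp\theta\|^2\ge\rho r/5$, then by (1) silence has probability at most $2\,\mathbb Ew/\sqrt{\rho r/5}$.
- If $\mu_-^2\ge\rho r/5$, silence requires $w+|Y-\mu|\ge\mu_-$. Since $\mathbb E[|Y-\mu|\mid s]\le w$, Markov's inequality gives the same bound.

Finally, $\mathbb Ew\le C\sqrt{\epsilon\rho}$ by Lemma 4. ∎

**Proof of Lemma 6.** All claims are immediate if $\epsilon>1$, because $r(h)\le2$. Otherwise let $J$ be the number of iterations started. Each one rejects with conditional probability $1/(\epsilon\sqrt T)$, so
$$\mathbb EJ=\epsilon\sqrt T\cdot\mathbb P(\text{reject}).$$
Each iteration has conditional expected regret at most $Cd/\epsilon$ by Lemma 5. This proves the first claim.

If $r(h)\le\epsilon$, each probe changes $S$ by at most $-3/4$ in conditional expectation. The counter starts at $2$ and stays nonnegative, so optional stopping bounds the expected number of probes by $8/3$. Thus $\mathbb EJ\le4$, which proves the second claim.

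Let $p=C\sqrt{\epsilon/r(h)}$ be the bound on silence from Lemma 5. If $p\le1/4$, a probe multiplies $(2p)^S$ by at most $p/(2p)+2p\le1$ in conditional expectation. So $(2p)^S$ is a supermartingale, and $\mathbb P(\text{accept})\le4p^2$. If $p>1/4$, then $\mathbb P(\text{accept})\le1<16p^2$. This proves the third claim. ∎

### B.2 The Main Theorem

**Proof of Lemma 7.** Let $\ell=1$ for the expected bound and $\ell=\log(e/\delta)$ for the other. Put $F=\sqrt{dT(d+\ell)}$ and $\epsilon=F/T$. If $\epsilon>1$, any algorithm has regret at most $2F$.

Otherwise obtain $\hat\rho$ from Scale$(\epsilon)$. In the high-probability version, amplify Scale by Lemma 15 so that $\hat\rho\in[\bar\rho/C,C\bar\rho]$ except with probability $\delta/2$. This step costs at most $Cd\ell/\epsilon\le CF$.

Next play each basis vector $k=\lceil F/(d\hat\rho)\rceil$ times, at cost at most $2F\rho/\hat\rho+2d$. Let $\hat\theta$ be the vector of average rewards. Given $\hat\rho$, we have
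$$\|\hat\theta-\theta\|^2\le C(d+\ell)/k\le C\epsilon\hat\rho,$$
in expectation or, respectively, with probability $1-\delta/2$.

Finally, play $\hat a=\hat\theta/\|\hat\theta\|$ for $T$ rounds, using any unit vector if $\hat\theta=0$. We have
$$r(\hat a)=\frac\rho2\Big\|\hat a-\frac\theta\rho\Big\|^2\le\min\Big\{2\rho,\ \frac{2\|\hat\theta-\theta\|^2}\rho\Big\}.$$
These rounds cost at most $2F$ if $\rho\le\epsilon$, and at most $CF\hat\rho/\bar\rho$ otherwise. The total is at most $CF(1+\bar\rho/\hat\rho+\hat\rho/\bar\rho)$, which gives both claims. ∎

**Proof of Lemma 8.** The first two claims follow from the triangle inequality and from $Q_t=t\rho-\langle\theta,x_t\rangle$.

For the third, lift $b_i$ to the unit vector $\tilde b_i=(b_i,\sqrt{1-\|b_i\|^2})\in\mathbb R^{d+1}$. Every unit $v\in\mathbb R^d$, padded with a zero, satisfies $\|v-\tilde b_i\|^2=2(1-\langle v,b_i\rangle)$. Let $a^\star=\theta/\rho$, and choose $v$ with $\langle v,x_{t'}\rangle=\|x_{t'}\|$. Then
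$$\sum_{i\le t}\|a^\star-\tilde b_i\|^2=2Q_t/\rho,\qquad\sum_{i\le t'}\|v-\tilde b_i\|^2=2W_{t'}.$$
Minkowski's inequality, over the first $t$ and the first $t'$ indices respectively, gives
$$\sqrt t\,\|v-a^\star\|\le\sqrt{2Q_t/\rho}+\sqrt{2W_{t'}},\qquad\sqrt{2Q_{t'}/\rho}\le\sqrt{2W_{t'}}+\sqrt{t'}\,\|v-a^\star\|.$$
Since $t'\le2t$, we get $\sqrt{Q_{t'}}\le\sqrt{2Q_t}+(1+\sqrt2)\sqrt{\rho W_{t'}}$. Squaring proves the claim. ∎

**Proof of Theorem 9.** If $\epsilon>1$, the regret equals $\frac TnQ_n\le2T\le2R$. Assume $\epsilon\le1$.

The noise is i.i.d., so we may draw it from two independent streams: one for the advisor's rounds and one for all others. This defines $b_1,\dots,b_n$ even if Guard stops the advisor early, and the sequence has the law of a stand-alone run. We condition on it throughout. Note that $r(x_t/t)=Q_t/t$.

Let $\mathcal T$ be the set of indices at which an audit is run, and let $p$ be the probability that some audit rejects. No constant $C$ or $C_1$ below depends on $M$.

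*Step 1: few audits are run.* Call $t$ *heavy* if $Q_t>2C_aR$. By Lemma 6(3), an audit at a heavy index rejects with conditional probability at least $1/2$. At most one audit rejects, so $\mathcal T$ contains at most two heavy indices in expectation.

If $t$ is not heavy, then $\rho W_t\le2C_aR$. Also $\epsilon W_t\le\epsilon T=R$, so $\bar\rho W_t\le2C_aR$. There are at most $\hat\rho W_t/R$ drift points up to $t$. Hence at most $2C_a\hat\rho/\bar\rho$ drift points are not heavy. Lemma 4 and the geometric sum over powers of two now give
$$\mathbb E\sum_{t\in\mathcal T}t\le CT.\tag{3}$$

*Step 2: overhead.* Scale costs at most $CdT/R$ in expectation. Rejections at different indices are disjoint events. By Lemmas 6(1) and 7, all audits and Fallback together therefore cost at most $C_1d\sqrt T\,p$, for an absolute constant $C_1$. Take $M\ge\max(C_1,2)$, so that $C_1d\sqrt T\le R$.

Let $U$ be the regret of the advisor's rounds and of step 3 of Guard. Then
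$$\mathbb E\,\mathrm{Reg}(T)\le\mathbb EU+C_1d\sqrt T\,p+\frac{CdT}R,\qquad\mathbb EU\le Q_n+(1-p)\frac{T-n}nQ_n.\tag{4}$$

*Step 3: comparison with the advisor.* If $Q_n>R$, then $C_1d\sqrt T\le\frac{T-n}nQ_n$. If $Q_n\le R$, every audited action has $r(x_t/t)\le R/t$, and Lemma 6(2) with (3) gives
$$p\le\mathbb E\sum_{t\in\mathcal T}\frac{4t}{R\sqrt T}\le\frac{C\sqrt T}R.$$
In both cases, (4) yields $\mathbb E\,\mathrm{Reg}(T)\le\frac TnQ_n+CdT/R$. The last term is at most $G$ for large $M$.

*Step 4: the worst case.* Let $\sigma$ be the last index at which an audit accepts. It exists because $R>1$, so the audit at $t=1$ accepts. By Lemma 6(3), each audit at a heavy index contributes at most $C_aR$ to $\mathbb EQ_\sigma$, conditionally on being run. By Step 1,
$$\mathbb EQ_\sigma\le2C_aR+2C_aR.$$

If no audit rejects, then $\sigma=n$ and $U=\frac TnQ_n\le3Q_\sigma$. Otherwise let $\tau$ be the rejecting index. There is a power of two in $(\sigma,2\sigma]$, so $\tau\le2\sigma$. There is no drift point strictly between $\sigma$ and $\tau$, so $W_\tau\le W_\sigma+R/\hat\rho+2$. By Lemma 8, in either case,
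$$U\le16Q_\sigma+12R\rho/\hat\rho+24.\tag{5}$$
Hence $\mathbb EU\le CR$, and (4) gives $\mathbb E\,\mathrm{Reg}(T)\le CR$. Averaging over the advisor's sequence proves both bounds. ∎

### B.3 High Confidence and Multiple Hints

**Proof of Theorem 10.** Put $R=MdT\ell/G$. The condition on $G$ gives
$$R\ge M\sqrt{dT\max(d,\ell)}\ge G.$$
The case $R>T$ is trivial as before, so assume $R\le T$.

Replace Audit$(h,\epsilon')$, for $\epsilon'\le1$, by Probe$(h,\epsilon')$ amplified as in Lemma 15, and reject if the median is an alarm. At confidence $1-\delta'$, Lemma 5 gives three guarantees:

- the regret is at most $C(d/\epsilon')\log(e/\delta')$;
- rejection implies $r(h)>\epsilon'$;
- acceptance implies $r(h)\le C\epsilon'$.

Immediate acceptance for $\epsilon'>1$ has the same properties. Likewise, amplified Scale$(\epsilon)$ has regret at most $C(d/\epsilon)\log(e/\delta')$ and returns $\hat\rho\in[\bar\rho/C,C\bar\rho]$. We say that a call *fails* if its guarantees do not hold.

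Use failure probability $\delta_0$ for Scale and Fallback, and $\delta_0t/T$ for the audit at index $t$. Before the first failure, every accepted index has $Q_t\le CR$. As in Step 1, it then has $\hat\rho W_t\le CR$, so only $C$ drift points can be passed. The audited indices up to and including the first failure thus satisfy
$$\sum_t\sqrt{t/T}\le C,$$
with $C$ independent of $\delta_0$ and $M$. Summing conditional probabilities of a first failure bounds the total failure probability by $C\delta_0$. Set $\delta_0=\delta/C$.

Suppose that nothing fails. Since $x\log(1/x)\le\sqrt x$ on $(0,1]$, Scale and the audits cost at most
$$\frac{CdT}R\Big(\ell+\sum_{t\in\mathcal T}\frac tT\log\frac{eT}{\delta_0t}\Big)\le\frac{CdT\ell}R.$$
For large $M$ this is at most $G$, and Fallback costs at most $R$.

If no audit rejects, the remaining regret is $\frac TnQ_n$. If one rejects, then $Q_n>R$, and the remaining regret is at most $Q_n+R\le\frac TnQ_n$. This proves the first bound. The second follows from (5), since $Q_\sigma\le CR$ and $\rho/\hat\rho\le C$. ∎

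**Proof of Lemma 11.** Let $\hat h$ maximize $\langle\hat\theta,h\rangle$ over $\mathcal G$, and put $\alpha=\langle\hat\theta,\hat h\rangle/18$. Let $h'$ maximize $\langle\hat\theta,h\rangle+\alpha\|h-\hat h\|^2$ over $\mathcal G$. With $D=\|h'-\hat h\|\le2$, define
$$b=\Big(1+\frac{D^2}8\Big)\frac{\hat h+h'}2.$$
The midpoint has norm $\sqrt{1-D^2/4}\le1-D^2/8$. Hence $b\in\mathcal A$, for any set of unit vectors $\mathcal G$.

Under the hypothesis of the lemma, $\langle\theta,b\rangle\ge-\frac32\mu$. This proves the first bound, and also the second when $\beta>\mu/2$.

Now let $\mu>0$ and $\beta\le\mu/2$. Then $\mu/36\le\alpha\le\mu/12$. Let $h^\circ\in\mathcal G$ attain $\mu$, and put $D_\circ=\|h^\circ-\hat h\|$. The choices of $\hat h$ and $h'$ give
$$\mu-\langle\theta,\hat h\rangle\le\beta D_\circ,\qquad\mu-\langle\theta,h'\rangle\le\alpha(D^2-D_\circ^2)+\beta(D+D_\circ).$$
Let $\Delta\ge0$ be the average of the two left sides. Since $2\beta D_\circ-\alpha D_\circ^2\le\beta^2/\alpha$ and $\beta D\le\alpha D^2+\beta^2/(4\alpha)$, we have $\Delta\le\alpha D^2+\beta^2/\alpha$. Therefore
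$$\mu-\langle\theta,b\rangle\le\frac32\Delta-\frac{\mu D^2}8\le\frac{3\beta^2}{2\alpha}\le\frac{54\beta^2}\mu.\qquad∎$$

**Proof of Theorem 12.** By Theorem 9 with $G=\sqrt T$, it suffices to find an advisor with
$$\mathbb EQ_n\le n\,r(h^\star)+C\sqrt{\kappa n}.$$
If $\kappa=m$, run MOSS (Fact 1) on the hints. If $\kappa=d^2$, run Fallback with horizon $n$. It remains to treat $\kappa=dL$, where $L=\log(e+m/d)$. Put $\epsilon=\sqrt{dL/n}$. We may assume $\epsilon\le1$, since otherwise every advisor works.

Replace each hint $h$ by the pair $\pm h/\|h\|$, using any direction if $h=0$. Let $\mu$ be the largest mean reward among these vectors, and let $\bar\mu=\max(\mu,\epsilon)$. All their means lie in $[-\mu,\mu]$, and $\mu\ge\langle\theta,h^\star\rangle$. We bound the regret against reward $\mu$.

Split the vectors into at most $d$ groups of size at most $\lceil2m/d\rceil$. Let $\mathcal G$ be a group attaining $\mu$. If each basis vector is sampled $k$ times, the resulting estimate $\hat\theta$ satisfies
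$$\mathbb E\beta^2\le CL/k,\tag{6}$$
with $\beta$ defined for $\mathcal G$ as in Lemma 11. Indeed, $\beta$ is the largest absolute value of at most $(2m/d+2)^2$ sub-Gaussian variables with variance proxy $1/k$.

In Stages 1 and 2 below, we multiply each action by a fresh random sign, and the observed reward by the same sign. The observations keep their means and remain sub-Gaussian. The actual reward of each such round has conditional mean zero, so the round costs $\mu$ in expectation.

*Stage 1: estimate $\mu$.* We apply Lemma 14 with the following experiment at level $s$. Put $k=\lceil L/(\epsilon s)\rceil$, form $\hat\theta$, and take the empirically best vector of each group. Run MOSS on these vectors for $dk$ rounds, and let $Z_s$ be its average observed reward. The experiment takes at most $6dL/(\epsilon s)$ rounds.

Write $Z_s=H+\bar\xi$, where $H\le\mu$ is the average mean of the chosen vectors. The noise $\bar\xi$ has variance proxy at most $\epsilon s$. By (6) and Fact 1,
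$$\mathbb E|\mu-Z_s|\le2\,\mathbb E\beta+C/\sqrt k+\sqrt{\epsilon s}\le Cs.$$
For $s\le\mu/2$, Markov's inequality gives $\mathbb P(Z_s<s)\le Cs/\mu$. For $s\ge2\mu$, we have $\mathbb P(Z_s\ge s)\le e^{-s/(8\epsilon)}\le C\bar\mu^2/s^2$. Both bounds are trivial in the remaining ranges. Lemma 14 thus returns $\hat\mu$ with $\mathbb E[\hat\mu/\bar\mu+\bar\mu/\hat\mu]\le C$.

*Stage 2: merge each group.* Form a fresh $\hat\theta$ with $k=\lceil L/(\epsilon\hat\mu)\rceil$, and apply the construction of Lemma 11 to every group. By (6), $\mathbb E\beta^2\le C\epsilon\bar\mu$. So the action $b$ obtained from $\mathcal G$ satisfies
$$\mathbb E(\mu-\langle\theta,b\rangle)_+\le\min\{\tfrac52\mu,\ C\epsilon\bar\mu/\mu\}\le C\epsilon.$$

*Stage 3: choose among the groups.* Run MOSS on the merged actions for the remaining rounds, if there are any. This costs at most $Cn\epsilon+C\sqrt{dn}$ in expectation.

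Stages 1 and 2 last at most $CdL/(\epsilon\bar\mu)$ rounds in expectation. They therefore cost at most $CdL/\epsilon$, even if cut off at round $n$. The total is at most $C\sqrt{dLn}$. ∎

## Appendix C: Auxiliary Technical Lemmas

**Lemma 14.** *Let $z\in[0,1]$, $\epsilon\in(0,1]$ and $\bar z=\max(z,\epsilon)$. Suppose that each level $s$ has an experiment of length at most $K/s$ whose output $Z_s$ satisfies, conditionally on the past,*
$$\mathbb P(Z_s\ge s)\le C_0\bar z^2/s^2,\qquad\mathbb P(Z_s<s)\le C_0s/z.$$
*Run the experiments in decreasing order of $s$. Let $\hat z$ be the first $s$ with $Z_s\ge s$, or $\epsilon$ if there is none. Then the search takes at most $2K/\hat z$ rounds, and $\mathbb E[\hat z/\bar z+\bar z/\hat z]$ is bounded in terms of $C_0$ alone.*

**Proof.** The length is a geometric sum. Next,
$$\mathbb E\hat z\le\bar z+\sum_{s>\bar z}C_0\bar z^2/s\le(1+2C_0)\bar z.$$
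If $z\le\epsilon$, then $\bar z/\hat z\le1$. Otherwise consider a level $s\le z/4$. Both $2s$ and $4s$ are levels, and $\hat z=s$ requires the search to pass both. This has probability at most $8C_0^2s^2/z^2$. Hence
$$\mathbb E[z/\hat z]\le4+\sum_{s\le z/4}8C_0^2s/z\le4+4C_0^2.\qquad∎$$

**Lemma 15.** *Suppose that a procedure has expected length at most $D$, and that its output lies in an interval $\mathcal I$ with probability at least $7/8$. Run $k=\lceil32\log(2/\delta)\rceil$ copies in rotation, with finished copies playing $0$ in their turns. Stop when at least $3k/4$ have finished, and return the lower median of their outputs. With probability at least $1-\delta$, this takes at most $8kD$ rounds and returns a point of $\mathcal I$.*

**Proof.** The copies use fixed disjoint sets of rounds, so they are independent. Each lasts longer than $8D$ with probability at most $1/8$. By Hoeffding's inequality, except with probability $2e^{-k/32}\le\delta$, fewer than $k/4$ copies are that slow and fewer than $k/4$ would output a point outside $\mathcal I$. In that case the procedure stops in time, and fewer than a third of the collected outputs lie outside $\mathcal I$. ∎

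We also use three published facts.

**Fact 1** (MOSS; Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Theorem 9.1). On $k$ arms with $1$-sub-Gaussian noise and gaps $\Delta_i$, MOSS with horizon $N$ has expected regret at most $39\sqrt{kN}+\sum_i\Delta_i$. If all gaps are at most $2$, combining this with the trivial bound $2N$ gives $41\sqrt{kN}$.

**Fact 2** (Symmetrization and contraction; Vershynin, 2018, Chapters 6 and 8). Let $h_1,\dots,h_m$ be i.i.d. from $\nu$ with empirical measure $\hat\nu$. Let $\eta_i$ be independent random signs, and let $\phi$ be $\Lambda$-Lipschitz. Then
$$\mathbb E\sup_{f\in\mathcal F}(\nu-\hat\nu)(\phi\circ f)\le2\Lambda\,\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_i\eta_if(h_i).$$

**Fact 3** (Covariance estimation; Vershynin, 2018, Theorem 4.7.1). If the $h_i$ are i.i.d. uniform on $\{\pm d^{-1/2}\}^d$ and $m\ge d$, then
$$\mathbb E\Big\|\frac1m\sum_i\big(h_ih_i^\top-I/d\big)\Big\|_{\rm op}\le\frac C{\sqrt{dm}}.$$
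Inserting independent signs into a centered sum at most doubles its expected norm (ibid., Lemma 6.4.2). Since $\mathbb E|\frac1m\sum_i\eta_i|\le1/\sqrt m$, it follows that $\mathbb E\|\frac1m\sum_i\eta_ih_ih_i^\top\|_{\rm op}\le C/\sqrt{dm}$.
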